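\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Correlated Equilibria of Convex Games Require $(1/\eps)^{\Theta(d)}$ Queries\\ in Every Dimension $d\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex game, gradient descent reaches an approximate equilibrium against
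smooth exact-form deviations in polynomially many steps. For full correlated
equilibrium at high accuracy, the known general methods amount to searching a
grid. We ask whether this gap is inherent, and we show that it is. For smooth
two-player convex games with action sets $[0,1]^d$, the randomized query
complexity of finding an $\eps$-correlated equilibrium is
$(1/\eps)^{\Theta(d)}$, for every $d\ge2$ and every $\eps\le d^{-C}$, where $C$
is an absolute constant. Grid search is therefore optimal up to a constant
factor in the exponent, as it is for Brouwer fixed points. The lower bound
places no restriction on the support or the representation of the equilibrium,
and it applies even to drawing one sample. The previous query lower bound was
$2^{\Omega(d/\log d)}$ and required a bound on the support. Our result persists
when players are restricted to deviations with $1$-Lipschitz displacement.
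Removing exactness alone thus raises the cost from $O(d/\eps^2)$ to
$(1/\eps)^{\Theta(d)}$. The proof builds convex losses whose minimizers locate a
quantile among $(1/\eps)^{\Omega(d)}$ ordered positions, and uses them to force
every correlated equilibrium to reach the end of a hidden path.
\end{abstract}

\section{Introduction}

Correlated equilibrium (CE), introduced by \citet{aumann}, is usually regarded
as the tractable alternative to Nash equilibrium. In a finite game it solves a
linear program, and it is reached by learners with no swap
regret~\citep{blum}. In a convex game each player chooses a point of a convex
set in $\R^d$, and a deviation may be any map from that set to itself. One can
discretize the set and solve the resulting finite game, at a cost of
$(1/\eps)^{O(d)}$ for small $\eps$. The same cost already buys an approximate
Nash equilibrium.

Much of the recent theory of $\Phi$-regret avoids this cost by restricting the
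deviations. Efficient algorithms are known for linear
maps~\citep{linear}, low-degree polynomials~\citep{frontier}, and proximal
maps~\citep{cai}. Building on \citet{ahunbay}, \citet{source} identify the
property that lets gradient descent control a smooth deviation $\phi$: the
displacement $\x-\phi(\x)$ must be a gradient field. They call such deviations
\emph{exact-form}, and they call the resulting notion conservative correlated
equilibrium. It agrees with CE on intervals and differs from CE in the plane.
Behind this program lies a basic question. Does one need to restrict the
deviations at all, or could a better first-order method find a full CE much
faster than grid search?

Two kinds of evidence point to hardness, and neither settles the question.
Lower bounds on swap regret~\citep{efg} concern a learner facing an adversary.
They do not apply to players who cooperate, or to a centralized algorithm. The
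hardness results of \citet{fixedsets} do apply to centralized algorithms, but
they assume a bound on the support of the output and choose the accuracy in
terms of that bound. This leaves out the natural regime in which the support
grows with the running time, as it does for every learning dynamic.

In this paper, we determine the query complexity of the problem up to a
constant factor in the exponent. For every $d\ge2$ and $\eps\le d^{-C}$, finding
an $\eps$-CE of a smooth two-player convex game takes $(1/\eps)^{\Theta(d)}$
queries. At inverse-polynomial accuracy this is $d^{\Theta(d)}$. In fixed
dimension it rules out a bound of the form $f(d)\operatorname{poly}(1/\eps)$
with a universal polynomial, whatever the function $f$. On intervals,
$O(\log^2(1/\eps))$ queries suffice.

A simple game explains the lower bound. Each player's action encodes a number
in $\{0,\ldots,n-1\}$. Suppose that a best response always encodes a number
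that exceeds the opponent's with conditional probability at least $3/4$, unless
it has reached $n-1$. In a CE both players best respond to their conditional
beliefs, and they cannot both have the larger number with probability $3/4$. So
every CE puts constant mass on $n-1$, whatever its support. We make that number
hard to reach by requiring an action to display a secret, which can be learned
only by first displaying the preceding secrets.

The difficulty is to realize this game with convex losses. One coordinate
suffices to name a quantile among polynomially many positions, and this gives
the result in the plane. For the optimal exponent, $O(d)$ coordinates must name
a quantile among $(1/\eps)^{\Omega(d)}$ positions. A secret for such a path
takes $\Omega(d)$ coordinates by itself, so an action has room for only a
constant number of secrets. We solve the first problem by hashing the prefixes
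of a position. We solve the second by selecting the quantile so stably that six
candidates cover a whole neighborhood of actions.

\paragraph{Contributions relative to prior work.}
Relative to \citet{source}, we show that exactness marks a gap in complexity
for all algorithms, beyond the behavior of particular dynamics. Equilibrium
against exact deviations with $1$-Lipschitz displacement costs $O(d/\eps^2)$
queries, and the same class without exactness costs $(1/\eps)^{\Theta(d)}$.
Relative to the query lower bound of \citet{fixedsets}, we remove the support
restriction, raise $2^{\Omega(d/\log d)}$ to the optimal $2^{\Omega(d\log d)}$,
and obtain the dependence on $\eps$ in every fixed dimension. Their results
hold for quadratic losses and include PPAD-hardness. Ours use general smooth
convex losses and concern queries, so they do not subsume theirs.

\section{Related Work}

\citet{pr} gave polynomial-time algorithms for CE in many succinct games with
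polynomially many actions per player, and raised the question of larger action
spaces. \citet{stoltz} studied learning CE on compact convex action sets.
\citet{fullswap} obtain average swap regret $\eps$ in $(1/\eps)^{O(d)}$ rounds,
and \citet{hu} obtain the nearly optimal rate on an interval. The algorithms of
\citet{dagan} and \citet{peng} need only polynomially many rounds in $d$ at
constant accuracy, but their dependence on $1/\eps$ is exponential.
\citet{efg} show that no adversarial learner has polynomial dependence on both
parameters.

The closest work is that of \citet{fixedsets}. They prove that for every $a$
there is a $b$ such that computing a $d^{-b}$-CE supported on at most $d^a$
profiles is PPAD-hard and takes $2^{\Omega(d/\log d)}$ queries. They also extend
their hardness results to samplable distributions with larger support bounds.
Their reduction goes through \emph{fixed sets}. As they observe, the tradeoff
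between support and accuracy is essential for that problem, because an
$\eps$-fixed set with $O(1/\eps)$ points is easy to find. We work directly with
the two players' conditional beliefs. For extensive-form games,
\citet{cheval} prove PPAD membership, and PPAD-hardness under a quadratic
support bound.

Our theorem is an analogue for CE of the lower bound of \citet{hpv} for Brouwer
fixed points. In finite games with many players, the two equilibrium notions
behave very differently. Approximate CE has polynomial randomized query
complexity~\citep{hartnisan}, while approximate well-supported Nash equilibrium
does not~\citep{babichenko}.

Several ingredients of the proof come from elsewhere. Hidden paths are the
standard source of query lower bounds, and paths whose vertices can be verified
but not guessed appear in \citet{bpr}. Quantiles are elicited by the loss of
\citet{koenker}. \citet{ramaswamy} use coordinatewise convex losses to encode
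many labels in few dimensions. Tree decompositions for quantile sketches appear
in \citet{gilbert}, and our random labeling is in the spirit of the tree codes
of \citet{schulman}. Choosing a prefix length first and the prefix second comes
from the private interior-point algorithm of \citet{bun}.

\section{Setting and Notation}

Vectors are bold, $\x[i]$ is a coordinate, and $\norm{\cdot}$ is the Euclidean
norm or the corresponding operator norm. Let $K=[0,1]^d$. A \emph{smooth convex
game} is a pair of $C^\infty$ losses $\ell_1,\ell_2:K\times K\to\R$ such that
$\ell_1(\cdot,\y)$ and $\ell_2(\x,\cdot)$ are convex and
\[
 |\ell_i|\le1,\qquad\norm{\nabla\ell_i}\le1,\qquad\norm{\nabla^2\ell_i}\le1,
\]
where derivatives are taken in both arguments jointly. For a Borel distribution
$\mu$ on $K\times K$ and a Borel deviation $\phi:K\to K$, the gain of player~1
is
\[
 \Gamma_1(\mu,\phi)=\E_{(\x,\y)\sim\mu}\bigl[\ell_1(\x,\y)-\ell_1(\phi(\x),\y)\bigr],
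\]
and $\Gamma_2$ is defined symmetrically. The distribution is an
\emph{$\eps$-equilibrium against $\Phi$} if both gains are at most $\eps$ for
every $\phi\in\Phi$. It is an \emph{$\eps$-CE} if this holds for all Borel
deviations.

A \emph{query} is a profile $(\x,\y)$. Our upper bounds use only values and
gradients at that profile. Our lower bounds allow a stronger answer: the entire
functions $\ell_1(\cdot,\y)$ and $\ell_2(\x,\cdot)$, together with all
derivatives of both losses at $(\x,\y)$. In particular, best responses come for
free.

\begin{definition}[Query complexity]
Let $\QC(d,\eps)$ be the least $Q$ for which some randomized algorithm, on every
smooth convex game, makes at most $Q$ queries and outputs an $\eps$-CE with
probability at least $2/3$. The output may be any Borel distribution, and
computation is free.
\end{definition}

We fix two $C^\infty$ functions $\Lambda,\beta:\R\to[0,1]$. The \emph{step}
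$\Lambda$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on
$[1,\infty)$. The \emph{bump} $\beta$ equals $1$ on $[-1/2,1/2]$ and vanishes
outside $[-3/4,3/4]$. We also fix
\[
 L=600,\qquad \zeta=1/L.
\]
A \emph{position} is an integer $t\in\{0,\ldots,n-1\}$, and $\nu$ always denotes
a distribution on positions. Constants hidden by $O(\cdot)$ are absolute. All
proofs are in Appendix~\ref{app:proofs}, in the order of the statements.

\section{Correlated Equilibria Require Exhaustive Search}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $d\ge2$ and every
$0<\eps\le d^{-C}$,
\[
 (1/\eps)^{cd}\le\QC(d,\eps)\le(1/\eps)^{3d}.
\]
The lower bound holds for symmetric games. It also holds for algorithms that
only return one random profile whose law, on each game, is an $\eps$-CE.
\end{theorem}

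A round of repeated play in which each player sees its full loss function
against the opponent's realized action is one query. Hence no such dynamic has
an $\eps$-CE as its empirical distribution within fewer than $(1/\eps)^{cd}$
rounds on all games. This remains true if the players share their randomness
and all their observations.

The restriction to $d\ge2$ is necessary, by an elementary bisection.

\begin{proposition}\label{prop:interval}
For $0<\eps\le1/2$, we have $\QC(1,\eps)=O(\log^2(1/\eps))$.
\end{proposition}

The hardness does not come from irregular deviations. Let $\Phi_{\rm Lip}$
consist of the maps $\phi:K\to K$ whose displacement $\x-\phi(\x)$ is
$1$-Lipschitz. Let $\Phi_{\rm exact}\subseteq\Phi_{\rm Lip}$ consist of those
whose displacement is the gradient of a potential. Such a potential has
oscillation at most $d$ on $K$. By \citet[Section~10]{source}, $T$ rounds of
gradient descent give a $2\sqrt{d/T}$-equilibrium against $\Phi_{\rm exact}$, so
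$\lceil4d/\eps^2\rceil$ queries suffice for that class.

\begin{corollary}\label{cor:lip}
There are absolute constants $c',C'>0$ such that, for $d\ge2$ and
$0<\eps\le d^{-C'}$, finding an $\eps$-equilibrium against $\Phi_{\rm Lip}$ with
probability $2/3$ requires at least $(1/\eps)^{c'd}$ queries.
\end{corollary}

The next three sections develop the lower bound of Theorem~\ref{thm:main}.

\section{Convex Losses Compute Adaptive Quantiles}\label{sec:quantile}

We want each coordinate of a best response to be a quantile of a chosen
statistic of the opponent's position. The statistic may itself depend on
earlier coordinates of the same action.

\begin{definition}[Approximate quantile]
Let $S$ be a real function on positions. A number $a$ is an
\emph{$(\alpha,r)$-quantile} of $S$ under $\nu$ if
\[
 \nu(S<a-r)\le\alpha+\zeta
 \qquad\text{and}\qquad
 \nu(S\le a+r)\ge\alpha-\zeta.
\]
\end{definition}

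\begin{definition}[Quantile program]
A \emph{quantile program} with parameters $d,R,M\ge1$ assigns to each coordinate
$i\in\{1,\ldots,d\}$ a block $b(i)\in\{1,2,3\}$, a level $\alpha_i\in(0,1)$, and
smooth statistics $S_i(t;\cdot):\R^d\to[0,R]$, one for each position $t$. The
function $S_i(t;\cdot)$ depends only on coordinates in blocks before $b(i)$, and
its gradient and Hessian have norm at most $M$. A point $\x\in[0,R]^d$
\emph{solves the program for $\nu$} if every $\x[i]$ is an
$(\alpha_i,1/8)$-quantile of $S_i(\cdot\,;\x)$ under $\nu$.
\end{definition}

We turn a program into losses by adding smoothed quantile losses with rapidly
decreasing weights. Set $m=\zeta/(4R)$ and $\lambda=m/(16dM^2)$, and define
\begin{equation}\label{eq:loss}
 \rho_\alpha(u)=\int_0^u\Lambda(8s+\tfrac12)\,ds-\alpha u+\frac m2u^2,
 \qquad
 f_t(\x)=\sum_{i=1}^d\lambda^{b(i)}\rho_{\alpha_i}\bigl(\x[i]-S_i(t;\x)\bigr).
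\end{equation}
The individual summands need not be convex. The curvature of each block absorbs
the nonconvexity caused by later blocks.

\begin{lemma}\label{lem:convex}
Every $f_t$ is convex on $[0,R]^d$. If $\x\in[0,R]^d$ does not solve the program
for $\nu$, then one coordinate can be moved by $1/16$, within $[0,R]$, so that
$\E_{t\sim\nu}f_t$ decreases by at least $\eps_0=\lambda^3\zeta/32$.
\end{lemma}

We use two elementary properties of approximate quantiles. The first lets a
coordinate copy a secret. The second recovers a distribution function from a
list of quantiles.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $S\le p$ everywhere and $\nu(S=p)\ge0.1$, then every
$(0.95,1/8)$-quantile of $S$ is within $1/8$ of $p$.
\item Let $a_l$ be an $(l/L,r)$-quantile of $S$ for $l=1,\ldots,L-1$, and put
$k(\theta)=|\{l:a_l\le\theta\}|$. For every real $\theta$,
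\[
 \nu(S\le\theta+r)\ge\frac{k(\theta)-1}{L},
 \qquad
 \nu(S\le\theta-r)\le\frac{k(\theta)+2}{L}.
\]
\end{enumerate}
\end{lemma}

\section{Hidden Chains Force Many Queries}\label{sec:chain}

A \emph{decoder} is a map $\pi$ from $[0,R]^d$ to distributions on positions. A
program and a decoder define the symmetric game
\begin{equation}\label{eq:game}
 \ell_1(\x,\y)=\E_{t\sim\pi(\y)}f_t(\x),
 \qquad
 \ell_2(\x,\y)=\E_{s\sim\pi(\x)}f_s(\y).
\end{equation}
By Lemma~\ref{lem:convex}, each loss is convex in the player's own action,
whatever the decoder. The next definition lists what we need from the pair.

\begin{definition}[Hidden chain]\label{def:chain}
A \emph{hidden chain} of length $n$, dimension $d$ and size $N\ge2$ consists of
independent random secrets $p_0,p_1,\ldots$, a quantile program, and a smooth
decoder $\pi$. Only the statistics and the decoder depend on the secrets. We
require $d,R,M\le N$ and
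$\sum_t(\norm{\nabla\pi(\y)[t]}+\norm{\nabla^2\pi(\y)[t]})\le N$ for all $\y$,
together with the following properties.
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
\item \textbf{Secrecy.} The statistics $S_i(t;\cdot)$ depend only on
$p_0,\ldots,p_{t+1}$.
\item \textbf{No shortcuts.} For each integer $k\ge0$ there is a decoder
$\pi^k$, not necessarily smooth, that depends only on $p_0,\ldots,p_k$ and is
supported on positions at most $k+2$. For every fixed $\y$ and all values of
$p_0,\ldots,p_{k-1}$, the decoders $\pi$ and $\pi^k$ agree on a neighborhood of
$\y$ with conditional probability at least $1-6/n$.
\item \textbf{Progress.} If $\x$ solves the program for $\nu$ and
$\pi(\x)[n-1]=0$, then $\Pr(t\ge s)\le1/4$ for independent $t\sim\nu$ and
$s\sim\pi(\x)$.
\end{enumerate}
\end{definition}

Progress forces every approximate CE to put constant mass on actions that can
decode to the last position. The other two properties let an algorithm advance
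only a constant number of positions per query.

\begin{theorem}\label{thm:chain}
There is an absolute constant $C_0$ with the following property. If a hidden
chain of length $n$, size $N$ and dimension at most $d$ exists, then
\[
 \QC(d,\eps)\ge\frac n{144}-1\qquad\text{for every }0<\eps\le N^{-C_0}.
\]
The bound holds for symmetric games, and also for returning one sample from an
$\eps$-CE.
\end{theorem}

The simplest chain lives in the plane. Let $R=n$, and let the secrets be uniform
in $\{1,\ldots,n\}$. The weights $w_\tau(u)=\Lambda(u-\tau+1)-\Lambda(u-\tau)$
describe a smooth random rounding of $u$ to an adjacent integer $\tau$. They
interpolate the secrets by the curve $\gamma(u)=\sum_{\tau\ge0}w_\tau(u)p_\tau$.
The program has two blocks of one coordinate each:
\[
 S_1(t)=t,\quad\alpha_1=0.85,
 \qquad
 S_2(t;\x)=\gamma(\x[1])\,\Lambda\bigl(2(t+1-\x[1])\bigr),\quad\alpha_2=0.95.
\]
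With probability $\beta\bigl(4(\y[2]-\gamma(\y[1]))\bigr)$, the decoder draws
$\tau$ with weights $w_\tau(\y[1])$ and returns $\min\{n-1,\tau+2\}$. Otherwise
it returns $0$. Thus the first coordinate names a high quantile of the
opponent's position, and the second displays the secret at that location.

\begin{proposition}\label{prop:plane}
This construction is a hidden chain of length $n$, dimension $2$ and size
$n^{O(1)}$, for every $n\ge2$.
\end{proposition}

\section{Long Chains Fit in Few Dimensions}\label{sec:long}

The planar chain is no longer than its size. We now make the length exponential
in the dimension while the size stays polynomial.

\begin{theorem}\label{thm:long}
Let $J\ge1$ be an integer and let $B\ge\max\{2,J\}$ be a power of two. There is
a hidden chain of length $n=B^J$, dimension at most $1300J$, and size $B^{O(1)}$.
\end{theorem}

The first two blocks of the program form a sketch of the opponent's position
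and do not involve the secrets. The third block displays the secrets of six
positions chosen from the sketch.

\subsection{A Sketch of the Distribution Function}

For $0\le j\le J$, divide the positions into $B^j$ equal intervals, the
\emph{cells} of level $j$. They form a $B$-ary tree. A set of cells is
\emph{ancestor-closed} if it contains all ancestors of its members. Put
$A=(6BL)^2$.

\begin{lemma}\label{lem:labels}
The non-leaf cells have a labeling $a(u)\in\{0,\ldots,A-1\}$ such that every
ancestor-closed set of non-leaf cells with at most $2L$ distinct labels on each
level has fewer than $4LJ$ members.
\end{lemma}

Fix such a labeling and set $R=AB$. If $u'$ is child number
$i\in\{0,\ldots,B-1\}$ of $u$, counted from the left, its \emph{symbol} is
$\sigma(u')=Ba(u)+i$. Consecutive siblings have consecutive symbols. Let
$\sigma_j(t)$ be the symbol of the level-$j$ cell containing $t$.

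\paragraph{Block 1.}
For $1\le j\le J$ and $1\le l<L$, there is a coordinate $\x[j,l]$ with statistic
$\sigma_j(t)$ and level $l/L$.

These coordinates single out a small family of cells. Give the root the weight
$\omega_{\rm root}=1$. For a level-$j$ child $u'$ of $u$, put
\[
 \omega_{u'}(\x)=\omega_u(\x)
 \Bigl(1-\prod_{l=1}^{L-1}\bigl(1-\beta(\x[j,l]-\sigma(u'))\bigr)\Bigr).
\]
The \emph{rank} of a position counts the weighted cell boundaries to its left:
\[
 \operatorname{rk}(t;\x)=\sum_u\omega_u(\x)\bigl(\one[t\ge\min u]+\one[t>\max u]\bigr).
\]
It is nondecreasing in $t$ and depends only on the first block of $\x$.

\paragraph{Block 2.}
For $1\le l<L$, there is a coordinate with statistic $\operatorname{rk}(t;\x)$
and level $l/L$.

Write $\z\in\R^{d_0}$ for the first two blocks, where $d_0=(L-1)(J+1)$. We say
that $\z$ \emph{fits} $\nu$ if each of its coordinates is an
$(\alpha_i,1/4)$-quantile of its statistic under $\nu$. It \emph{fits $\nu$ well}
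if the same holds with $1/8$ in place of $1/4$.

\begin{lemma}\label{lem:sketch}
The rank takes values in $[0,R]$, and its gradient and Hessian have norm at most
some $M_0$ with $1\le M_0\le B^{O(1)}$. Put $\delta=1/(16M_0)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\z$ fits $\nu$ well and $\norm{\z'-\z}\le\delta$, then $\z'$ fits $\nu$.
\item If $\z$ fits both $\nu$ and $\nu'$, then
$|\nu([0,t])-\nu'([0,t])|\le0.01$ for every position $t$.
\end{enumerate}
\end{lemma}

\subsection{A Stable Choice of Quantile}

By Lemma~\ref{lem:sketch}, the sketch determines a good approximate quantile. An
arbitrary choice could take many different values near one point $\z$, and each
value would need its own secret. We therefore choose more carefully.

Let $D=\log_2n$. For $0\le j\le D$, the \emph{dyadic intervals} of depth $j$
divide the positions into $2^j$ equal parts. A dyadic interval $v$ has three
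\emph{landmarks}: $\tau_1(v)=\min v$, $\tau_2(v)=\max v$, and the first position
$\tau_3(v)$ of its right half. For a singleton, all three equal its only element.

\begin{lemma}\label{lem:select}
There are smooth functions $b_v:\R^{d_0}\to[0,1]$, indexed by the dyadic
intervals, whose gradients and Hessians have norm $B^{O(1)}$ and which satisfy
the following.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $v\ne v'$ have depths of the same parity, then $b_v$ and $b_{v'}$ have
disjoint closed supports.
\item If $\z$ fits $\nu$ well, then some $v$ with $b_v(\z)=1$ has a landmark
$\tau$ such that
\[
 \nu(t\ge\tau)\ge0.12\qquad\text{and}\qquad\nu(t>\tau)\le0.18.
\]
\end{enumerate}
\end{lemma}

The idea is that the acceptable depths of $v$ form an interval, so a depth can
be selected by a Lipschitz function of $\z$. Once the depth is fixed, nearby
sketches agree on $v$.

\subsection{Displaying and Checking the Secrets}

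Let the secrets $p_\tau$ be independent and uniform in $\{1,\ldots,B\}^J$, a set
of size $n$. Write $e(v)\in\{0,1\}$ for the parity of the depth of $v$.

\paragraph{Block 3.}
For $e\in\{0,1\}$, $i\in\{1,2,3\}$ and $1\le j\le J$, there is a coordinate
$\x[e,i,j]$ with level $0.95$ and statistic
\[
 S_{e,i,j}(t;\x)=\sum_{v:\,e(v)=e}b_v(\z)\,\one[t\ge\tau_i(v)]\,p_{\tau_i(v)}[j].
\]

\paragraph{The decoder.}
Given an action $\x$ with sketch $\z$, \emph{accept} each pair $(v,i)$
independently with probability
\begin{equation}\label{eq:accept}
 b_v(\z)\prod_{j=1}^J\beta\Bigl(4\bigl(\x[e(v),i,j]-p_{\tau_i(v)}[j]\bigr)\Bigr).
\end{equation}
If no pair is accepted, return $0$. Otherwise return $\min\{n-1,\tau+1\}$, where
$\tau$ is the largest landmark $\tau_i(v)$ among the accepted pairs. This
completes the construction for Theorem~\ref{thm:long}.

\section{Conclusion}

At inverse-polynomial accuracy and beyond, the query complexity of correlated
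equilibrium in convex games is that of grid search, up to a constant factor in
the exponent. Allowing large supports, implicit representations or cooperation
between the players does not change this. Neither does restricting the
deviations to be Lipschitz. Polynomial guarantees for general convex games
therefore need further structure in the deviations, such as exactness or
bounded degree.

Three questions remain. Our constant in the exponent is small, and we do not
know the optimal one. Our hard losses are not quadratic, and quadratic or
multilinear games could be easier in fixed dimension. Finally, we count queries
at pure profiles. A matching communication lower bound would also cover players
who each know their own loss function in full.

\appendix

\section{Proofs}\label{app:proofs}

The proofs for Sections~\ref{sec:quantile}--\ref{sec:long} do not use the
results of Section~\ref{sec:main}.

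\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, take a grid with $\lceil\sqrt d/\eps\rceil$ points on each
axis, so that every action is within $\eps$ of the grid. Query all grid profiles
and compute an exact CE of the finite game. Rounding the values of a deviation
to the grid changes its gain by at most $\eps$, so the result is an $\eps$-CE.
For $\eps\le1/(4d)$, the number of queries is at most
$(2\sqrt d/\eps)^{2d}\le\eps^{-3d}$.

For the lower bound, choose $C_1$ so that the sizes in
Proposition~\ref{prop:plane} and Theorem~\ref{thm:long} are at most $n^{C_1}$
and $B^{C_1}$, respectively. Let $B$ be the largest power of two not exceeding
$\eps^{-1/(C_0C_1)}$. If $C$ is large enough, then $\eps\le d^{-C}$ gives
\[
 B\ge\max\{d,1300\}\qquad\text{and}\qquad B\ge\eps^{-1/(2C_0C_1)}.
\]
If $d\ge1300$, use Theorem~\ref{thm:long} with $J=\lfloor d/1300\rfloor$. If
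$2\le d<1300$, use Proposition~\ref{prop:plane} with $n=B$. In both cases we
have a hidden chain of dimension at most $d$, size at most $B^{C_1}$, and length
$n\ge\max\{1300,B^{d/2600}\}$. Theorem~\ref{thm:chain} gives
\[
 \QC(d,\eps)\ge\frac n{144}-1\ge n^{1/4}\ge(1/\eps)^{d/(20800\,C_0C_1)}.
\]
It also gives the assertions about symmetric games and sampling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
Put $\eta=\eps/3$. For any $x$, bisection finds a point $y(x)$ within $\eta$ of
a minimizer of $\ell_2(x,\cdot)$ in $O(\log(1/\eps))$ queries. Let
$g(x)=(\partial_x\ell_1)(x,y(x))$. If $g(0)\ge0$, output $(0,y(0))$. If
$g(1)\le0$, output $(1,y(1))$.

Otherwise, an outer bisection finds $a<b\le a+\eta$ with $g(a)<0\le g(b)$.
Choose $\theta\in[0,1]$ with $\theta g(a)+(1-\theta)g(b)=0$. Output $(a,y(a))$
with probability $\theta$ and $(a,y(b))$ with probability $1-\theta$. The
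expected loss of player~1 is convex, and its derivative at $a$ has absolute
value at most $\eta$. So player~1 gains at most $\eta$. Both recommendations to
player~2 are $3\eta$-best responses to $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Let $\mu$ be an $\eps$-equilibrium against $\Phi_{\rm Lip}$ and put
$w=\sqrt\eps$. Draw $(\x,\y)\sim\mu$ and independent uniform points
$\bm u,\bm u'\in K$. Let $\widetilde\mu$ be the law of
\[
 \widetilde\x=(1-w)\x+w\bm u,\qquad\widetilde\y=(1-w)\y+w\bm u'.
\]
Forming $\widetilde\mu$ takes no queries.

For a Borel deviation $\phi$, define $\psi(\x)=\E_{\bm u}\phi(\widetilde\x)\in K$.
The laws of $\widetilde\x$ for two inputs $\x,\x'$ have total variation distance
at most $\sqrt d\norm{\x-\x'}/w$. Since $K$ has diameter $\sqrt d$, the map
$\psi$ is $(d/w)$-Lipschitz. We now interpolate with the identity, as in
\citet{source}. For $\theta=w/(2d)$, the map $(1-\theta)I+\theta\psi$ belongs to
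$\Phi_{\rm Lip}$. By convexity, its gain is at least $\theta\Gamma_1(\mu,\psi)$.
Hence $\Gamma_1(\mu,\psi)\le2d\eps/w$.

Lipschitz continuity of the loss and Jensen's inequality give
\[
 \Gamma_1(\widetilde\mu,\phi)
 \le\E\bigl[\ell_1(\x,\y)-\ell_1(\phi(\widetilde\x),\y)\bigr]+3w\sqrt d
 \le\Gamma_1(\mu,\psi)+3w\sqrt d\le5d\sqrt\eps.
\]
The same holds for player~2. For large $C'$ we have
$5d\sqrt\eps\le\eps^{1/4}\le d^{-C}$. Theorem~\ref{thm:main} now proves the claim
with $c'=c/4$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:quantile}}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For $|u|\le R$ we have
\[
 \rho_\alpha'(u)=\Lambda(8u+\tfrac12)-\alpha+mu,\qquad
 |\rho_\alpha'(u)|\le2,\qquad\rho_\alpha''(u)\ge m.
\]
Fix a direction $\h$. Write $\h^b$ for its block $b$ and $\h^{<b}$ for the
earlier blocks. For a coordinate $i$ in block $b$, the second derivative of
$\rho_{\alpha_i}(\x[i]-S_i(t;\x))$ along $\h$ is
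\[
 \rho_{\alpha_i}''\cdot\bigl(\h[i]-\langle\nabla S_i,\h\rangle\bigr)^2
 -\rho_{\alpha_i}'\cdot\langle\h,\nabla^2S_i\,\h\rangle
 \ge\frac m2\h[i]^2-3M^2\norm{\h^{<b}}^2.
\]
Here we used $(a-a')^2\ge a^2/2-a'^2$ and $mM^2+2M\le3M^2$. After summing with
the weights in \eqref{eq:loss}, the coefficient of $\norm{\h^b}^2$ is at least
$\lambda^b(m/2-3dM^2\lambda)>0$. This proves convexity.

Let $F=\E_{t\sim\nu}f_t$. The coordinate $\x[i]$ appears in its own summand and
in the statistics of later blocks. Therefore, throughout the cube,
\begin{equation}\label{eq:partial}
 \Bigl|\lambda^{-b(i)}\partial_iF(\x)
 -\E_{t\sim\nu}\Lambda\bigl(8(\x[i]-S_i(t;\x))+\tfrac12\bigr)+\alpha_i\Bigr|
 \le mR+2dM\lambda\le\frac\zeta2.
\end{equation}
Moving $\x[i]$ does not change $S_i$.

Suppose that $\nu(S_i<\x[i]-1/8)>\alpha_i+\zeta$. Then $\x[i]>1/8$, so we may
lower it by $1/16$. On the event just displayed, the step function in
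\eqref{eq:partial} equals $1$ throughout the move. Hence
$\partial_iF\ge\lambda^3\zeta/2$ throughout, and $F$ decreases by at least
$\eps_0$.

Suppose instead that $\nu(S_i\le\x[i]+1/8)<\alpha_i-\zeta$. Then $\x[i]<R-1/8$,
so we may raise it by $1/16$. Outside this event, the step function vanishes
throughout the move. Hence $\partial_iF\le-\lambda^3\zeta/2$ throughout, with the
same conclusion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
(a) If $a>p+1/8$, then $\nu(S<a-1/8)=1>0.95+\zeta$. If $a<p-1/8$, then
$\nu(S\le a+1/8)\le0.9<0.95-\zeta$.

(b) Write $k=k(\theta)$. If $k\ge1$, some index $l\ge k$ has $a_l\le\theta$.
Then $\nu(S\le\theta+r)\ge\nu(S\le a_l+r)\ge(k-1)/L$. If $k<L-1$, some index
$l\le k+1$ has $a_l>\theta$. Then $\nu(S\le\theta-r)\le\nu(S<a_l-r)\le(k+2)/L$.
In the remaining cases the inequalities are trivial.
\end{proof}

\subsection{Proofs for Section~\ref{sec:chain}}

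\begin{proof}[Proof of Theorem~\ref{thm:chain}]
We first work with the game \eqref{eq:game} in the dimension of the chain, and
normalize at the end. Let $W=\{\x:\pi(\x)[n-1]>0\}$.

\emph{Every equilibrium reaches $W$.}
Fix the secrets, and let $\mu$ be an $(\eps_0/8)$-CE. Draw $(\x,\y)\sim\mu$, and
then draw $s\sim\pi(\x)$ and $t\sim\pi(\y)$ independently. Let
$\nu_{\x}=\E[\pi(\y)\mid\x]$, chosen as a Borel function of $\x$. Conditional on
$\x$, the positions $s$ and $t$ are independent with laws $\pi(\x)$ and
$\nu_{\x}$. For every deviation $\phi$,
\[
 \Gamma_1(\mu,\phi)=\E_{\x}\E_{t\sim\nu_{\x}}\bigl[f_t(\x)-f_t(\phi(\x))\bigr].
\]
Let $\phi$ leave $\x$ unchanged if $\x$ solves the program for $\nu_{\x}$.
Otherwise let it make the move of Lemma~\ref{lem:convex} at the first coordinate
that violates its quantile condition. This map is Borel. Its gain is at most
$\eps_0/8$, so $\x$ fails to solve the program with probability at most $1/8$.
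By (H3),
\[
 \Pr(t\ge s)\le\tfrac14+\tfrac18+\Pr(\x\in W).
\]
The symmetric argument gives $\Pr(s\ge t)\le3/8+\Pr(\y\in W)$. The two left-hand
sides sum to at least $1$. Consequently,
\begin{equation}\label{eq:mass}
 \mu(\x\in W\text{ or }\y\in W)\ge\tfrac18.
\end{equation}

\emph{Reaching $W$ takes many queries.}
Consider an algorithm with $Q$ queries, numbered $0,\ldots,Q-1$. Draw one profile
from its output and give that profile the number $Q$. For a sampling algorithm,
use the profile it returns. If the algorithm is correct, then by \eqref{eq:mass}
this last profile has an action in $W$ with probability at least $1/12$.

Now draw the secrets at random, and simulate the algorithm with the same coins,
answering query $q$ as if the decoder were $\pi^{4q}$. If a derivative is
undefined, answer zero for it. If the answers are inconsistent with every game,
let the algorithm continue in any fixed way. By (H1) and (H2), the answer to a
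given query $q$ depends only on $p_0,\ldots,p_{4q+3}$. By induction, simulated
profile $q$ depends only on the coins and $p_0,\ldots,p_{4q-1}$.

Condition on these variables and apply (H2) to both actions of profile $q$. With
probability at least $1-12/n$, the decoders $\pi$ and $\pi^{4q}$ agree near both
actions. This holds for all $q\le Q$ with probability at least $1-12(Q+1)/n$. On
that event, the real and simulated runs coincide, and the last two actions decode
only to positions at most $4Q+2$. Hence either $4Q+2\ge n-1$ or
$12(Q+1)/n\ge1/12$. In both cases $Q\ge n/144-1$.

\emph{Normalization.}
By \eqref{eq:loss} and the size bounds, the losses \eqref{eq:game} and their
first two derivatives are bounded by $N^{O(1)}$, uniformly in the secrets. Also
$\eps_0\ge N^{-O(1)}$. Rescale the actions to the unit cube and divide the losses
by a fixed power of $N$. We obtain a smooth convex game in which, for large
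$C_0$, every $N^{-C_0}$-CE corresponds to an $(\eps_0/8)$-CE of \eqref{eq:game}.
Finally, add coordinates that the losses ignore until the dimension is $d$. An
$\eps$-CE of the padded game projects to an $\eps$-CE of the original one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Both statistics lie in $[0,n]$. Near any point, at most three weights $w_\tau$
are not identically zero. The first two derivatives of $\gamma$ are therefore
$O(n)$, and the size is $O(n^2)$.

The statistic $S_2(t;\cdot)$ uses $\gamma$ only on $(-\infty,t+1)$, where
$\gamma$ depends only on $p_0,\ldots,p_{t+1}$. This is (H1).

For (H2), let $\pi^k(\y)=\pi(\y)$ if $\y[1]<k$, and let $\pi^k(\y)$ be the point
mass at $0$ otherwise. This decoder depends only on $p_0,\ldots,p_k$ and returns
positions at most $k+2$. If $\y[1]<k$, it agrees with $\pi$ near $\y$. If
$\y[1]\ge k$, some secret with index at least $k$ has weight at least $1/2$ in
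$\gamma(\y[1])$. Given all other secrets, the inequality
$|\y[2]-\gamma(\y[1])|\le3/16$ confines that secret to an interval of length at
most $3/4$. This has probability at most $1/n$. When the inequality fails, both
decoders return $0$ on a neighborhood of $\y$.

For (H3), suppose that $\x$ solves the program for $\nu$. Then
$\nu(t\ge\x[1]-1/8)\ge0.15-\zeta\ge0.1$. On this event $S_2=\gamma(\x[1])$, and
$S_2\le\gamma(\x[1])$ always. Lemma~\ref{lem:facts}(a) gives
$|\x[2]-\gamma(\x[1])|\le1/8$, so the decoder takes its first branch with
probability one. If $\pi(\x)[n-1]=0$, it always returns some $s>\x[1]+1$. Hence
\[
 \Pr(t\ge s)\le\nu(t>\x[1]+1/8)\le0.15+\zeta\le\tfrac14.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:long}}

We prove the three lemmas first and then Theorem~\ref{thm:long}.

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Choose the labels independently and uniformly, and put $k=4LJ$. A violating set
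contains an ancestor-closed violating set with exactly $k$ members. Such a set is
described by listing its members in breadth-first order and recording which of
their children belong to it. So there are at most $\binom{Bk}{k-1}\le(eB)^k$
ancestor-closed sets of size $k$.

There are at most $A^{2LJ}=A^{k/2}$ ways to choose a list of $2L$ labels for each
of the $J$ non-leaf levels. For a fixed set and fixed lists, all $k$ labels lie in
their lists with probability at most $(2L/A)^k$. The probability of a violation
is therefore at most
\[
 \bigl(2eBL/\sqrt A\bigr)^k=(e/3)^k<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Fix the first block. Call a symbol \emph{listed} at level $j$ if it is within
$3/4$ of some $\x[j,l]$. At most $2L$ symbols are listed at each level. Call a
cell \emph{active} if every non-root cell containing it has a listed symbol. The
weight of an inactive cell vanishes on a neighborhood of $\x$.

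The active cells with an active child form an ancestor-closed set. The label of
each is determined by the symbol of that child, so the set uses at most $2L$
labels on each level. By Lemma~\ref{lem:labels}, it has fewer than $4LJ$ members.
Each has at most $2L$ active children, so at most $8L^2J$ cells are active. Thus
$0\le\operatorname{rk}\le16L^2J\le R$. Each weight is a product of
$[0,1]$-valued factors that depend on disjoint groups of coordinates, so its
partial derivatives of order at most two are $O(1)$. Summing over the active
cells gives $M_0=J^{O(1)}$ up to an absolute constant, and hence
$M_0\le B^{O(1)}$.

(a) Passing from $\z$ to $\z'$ changes every coordinate by at most $1/16$ and
every statistic by at most $1/16$. So $(\alpha_i,1/8)$-quantiles become
$(\alpha_i,1/4)$-quantiles.

(b) Call a cell \emph{full} if its weight is $1$. The full cells form an
ancestor-closed set containing the root. Partition the positions into intervals
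of two kinds, which we call \emph{pieces}: full leaves, and maximal runs of
consecutive non-full children of a full cell.

We first show that a run has mass at most $3/L$ under both distributions. Suppose
that its cells are at level $j$ and have symbols $a,a+1,\ldots,a'$. Their parent
is full and they are not, so no $\x[j,l]$ lies in $[a-1/2,a'+1/2]$. Apply
Lemma~\ref{lem:facts}(b) to $\sigma_j$ with $r=1/4$. The counts $k(a-1/2)$ and
$k(a'+1/2)$ are equal, so
\[
 \nu(a\le\sigma_j\le a')=\nu(\sigma_j\le a'+\tfrac14)-\nu(\sigma_j\le a-\tfrac14)\le\frac3L.
\]
This event contains the run. The same bound holds for $\nu'$.

Next, every piece starts at the first position of a full cell or just after the
last position of one. The rank therefore increases by at least $1$ between
consecutive pieces. Let $t$ be the last position of a piece and put
$\theta=\operatorname{rk}(t;\x)+1/2$. Both events
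$\{\operatorname{rk}\le\theta\pm1/4\}$ equal $[0,t]$. Lemma~\ref{lem:facts}(b),
applied to the second block, gives $|\nu([0,t])-\nu'([0,t])|\le3/L$.

Any other position $t$ lies in a run. If $t'$ is the last position of that run,
then
\[
 \nu([0,t])\le\nu([0,t'])\le\nu'([0,t'])+\frac3L\le\nu'([0,t])+\frac6L.
\]
Since $6/L=0.01$, symmetry completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $q_\nu(\alpha)=\min\{t:\nu([0,t])\ge\alpha\}$. For $k=0,1,2,3$, define the
nested intervals of positions
\[
 I_k(\nu)=\bigl[q_\nu(0.85-0.01k),\,q_\nu(0.85+0.01k)\bigr].
\]
Let $h_k(\nu)$ be the depth of the smallest dyadic interval containing
$I_k(\nu)$. By Lemma~\ref{lem:sketch}(b), whenever one point fits both $\nu$ and
$\nu'$,
\begin{equation}\label{eq:interleave}
 I_k(\nu')\subseteq I_{k+1}(\nu)\qquad(k=0,1,2).
\end{equation}

\emph{Choosing the depth.}
For each $\z$ that fits some distribution, fix one such distribution $\nu_{\z}$
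and set $g(\z)=h_2(\nu_{\z})$. Set $g(\z)=D$ elsewhere. The function
\[
 \widehat g(\z)=\inf_{\z'}\Bigl\{g(\z')+\frac D\delta\norm{\z-\z'}\Bigr\}
\]
is $(D/\delta)$-Lipschitz. Suppose that $\z$ fits $\nu$ well. Every $\z'$ within
$\delta$ of $\z$ fits $\nu$, so \eqref{eq:interleave} gives
$I_1(\nu)\subseteq I_2(\nu_{\z'})\subseteq I_3(\nu)$. Thus
$h_3(\nu)\le g(\z')\le h_1(\nu)$. More distant points contribute at least $D$ to
the infimum. Since the depths are integers,
\begin{equation}\label{eq:depth}
 h_3(\nu)\le\lfloor\widehat g(\z)\rfloor\le h_1(\nu).
\end{equation}

\emph{Choosing the interval.}
For such a point $\z$, let $v(\z)$ be the dyadic interval of depth
$\lfloor\widehat g(\z)\rfloor$ that contains $q_{\nu_{\z}}(0.85)$. This definition
does not depend on $\nu$. By \eqref{eq:interleave}, that position lies in
$I_1(\nu)$. The upper bound in \eqref{eq:depth} then gives
\begin{equation}\label{eq:contains}
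 I_1(\nu)\subseteq v(\z).
\end{equation}
Let $Z_v$ be the set of points $\z$ that fit some distribution well and have
$v(\z)=v$.

Suppose that $\z\in Z_v$ and $\z'\in Z_{v'}$ satisfy $\norm{\z-\z'}<\delta/D$,
and that $v$ and $v'$ have depths of the same parity. Then
$|\widehat g(\z)-\widehat g(\z')|<1$. The depths differ by at most one, so they
are equal. Let $\z$ fit $\nu$ well. Then $\z'$ fits $\nu$, and
\eqref{eq:interleave} and \eqref{eq:contains} give
$q_{\nu_{\z'}}(0.85)\in I_1(\nu)\subseteq v$. Hence $v'=v$. Distinct sets $Z_v$ of
the same parity are therefore at distance at least $\delta/D$.

\emph{Smoothing.}
Put $r=\delta/(6D)$. Take a smooth product probability density on $\R^{d_0}$
whose factors are copies of one fixed density, rescaled to have support in
$[-r/\sqrt{d_0},r/\sqrt{d_0}]$. Let $b_v$ be its convolution with the indicator of
the closed $r$-neighborhood of $Z_v$, with $b_v=0$ if $Z_v$ is empty. Then $b_v=1$
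on $Z_v$, and its support lies within $2r$ of $Z_v$. Since $4r<\delta/D$, this
proves (a). Differentiating the density bounds all partial derivatives of order at
most two by $O(d_0/r^2)$. This is $B^{O(1)}$ because $D\le B^2$.

\emph{Finding a landmark.}
Let $\z$ fit $\nu$ well and put $v=v(\z)$, so that $b_v(\z)=1$. By
\eqref{eq:contains}, the intervals $v$ and $I_3(\nu)$ intersect. If
$I_3(\nu)\not\subseteq v$, then $I_3(\nu)$ contains an endpoint of $v$. If
$I_3(\nu)\subseteq v$, then the lower bound in \eqref{eq:depth} shows that $v$ is
the smallest dyadic interval containing $I_3(\nu)$. In that case $v$ is a
singleton or $I_3(\nu)$ meets both halves of $v$, so $\tau_3(v)\in I_3(\nu)$.

In every case some landmark satisfies $q_\nu(0.82)\le\tau\le q_\nu(0.88)$. This
gives $\nu(t>\tau)\le0.18$ and $\nu(t\ge\tau)\ge0.12$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
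The dimension is $(L-1)(J+1)+6J\le1300J$. The statistics of the first block lie in
$[0,R]$ and do not depend on $\x$. Lemma~\ref{lem:sketch} bounds those of the
second block. By Lemma~\ref{lem:select}(a), near any point at most one term of a
third-block statistic is not identically zero. These statistics therefore lie in
$[0,B]$ and have first and second derivatives of norm $B^{O(1)}$.

For the same reason, at most six pairs $(v,i)$ can be accepted near any given
point. Locally, the decoder is a mixture of at most $64$ point masses. Each weight
is a product of at most six of the probabilities \eqref{eq:accept} or their
complements. So the decoder is smooth, and the size is $B^{O(1)}$.

The labels and the functions $b_v$ do not depend on the secrets. A secret $p_\tau$
enters a statistic for position $t$ only if $\tau\le t$. This proves (H1).

For (H2), obtain $\pi^k$ from $\pi$ by rejecting every pair with $\tau_i(v)\ge k$.
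This decoder depends only on $p_0,\ldots,p_{k-1}$ and returns positions at most
$k$. Fix an action $\y$. At most six pairs $(v,i)$ have the sketch of $\y$ in the
support of $b_v$, and they are determined without the secrets. Consider one of
them with $\tau_i(v)\ge k$. Its acceptance probability vanishes near $\y$ unless
\[
 \bigl|\y[e(v),i,j]-p_{\tau_i(v)}[j]\bigr|\le\tfrac3{16}\qquad\text{for all }j.
\]
At most one of the $n$ possible values of the secret satisfies this condition. A
union bound shows that $\pi$ and $\pi^k$ agree near $\y$ with conditional
probability at least $1-6/n$.

For (H3), suppose that $\x$ solves the program for $\nu$. Its sketch $\z$ fits
$\nu$ well. Take $v$ and $\tau=\tau_i(v)$ from Lemma~\ref{lem:select}(b). Since
$b_v(\z)=1$ and all other functions of the same parity vanish at $\z$,
\[
 S_{e(v),i,j}(t;\x)=\one[t\ge\tau]\,p_\tau[j].
\]
Because $\nu(t\ge\tau)\ge0.12$, Lemma~\ref{lem:facts}(a) gives
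$|\x[e(v),i,j]-p_\tau[j]|\le1/8$ for every $j$. The pair $(v,i)$ is thus accepted
with probability one, and the decoder always returns some
$s\ge\min\{n-1,\tau+1\}$. If $\pi(\x)[n-1]=0$, then $s\ge\tau+1$, and
\[
 \Pr(t\ge s)\le\nu(t>\tau)\le0.18\le\tfrac14.\qedhere
\]
\end{proof}

\end{document}
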